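\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{asmp}{Assumption}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\IP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\Av}{\mathcal A}
\newcommand{\CU}{\mathsf C}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp anytime-valid envelopes for iterative algorithms\\ with adaptive step sizes and Markovian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An anytime-valid envelope is a computable bound on the error of an algorithm that holds at all iterations at once. Bonnerjee and Ramdas gave a general recipe for such envelopes, starting from a one-step recursion. Their recipe needs predictable step sizes and martingale-type noise, and it bounds the noise through its own past values. We remove all three features. A pathwise lemma shows that, after a concave change of scale, the recursion is dominated by a reflected walk. An empirical Bernstein inequality then controls this walk under dependent noise. If the noise scales as the power $\theta\in(0,1)$ of the error, our envelope has the optimal leading constant, and the earlier recipe is asymptotically larger by a factor of at least $(1-\theta)^{-1/(2-2\theta)}$. For $\theta=1$ that recipe can diverge while ours decays geometrically. We obtain observable envelopes for AdaGrad, Adam and temporal difference learning along one Markov trajectory, which answers both questions left open in that work. The leading term adapts to the unknown long-run covariance and does not involve the assumed mixing bound. For SGD with independent data in dimension $d$, it improves on the earlier empirical Bernstein envelopes by a factor of up to $2d$.
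\end{abstract}

\section{Introduction}
Let $Z_t\ge0$ be the unobserved error of an iterative algorithm after $t$ steps, for instance $\|x_t-x^\star\|^2$ or $F(x_t)-F^\star$. Given $\alpha\in(0,1)$, the goal is to compute from the run a sequence $R_t$ with
\begin{equation}\label{eq:goal}
\IP(Z_t\le R_t\text{ for all }t\ge0)\ge1-\alpha .
\end{equation}
Such an \emph{envelope} allows the user to stop as soon as $R_t$ is small enough.

Bonnerjee and Ramdas \cite{BR} construct envelopes whenever $Z_t\le a_tZ_{t-1}+b_t+\ip{v_t}{\xi_t}$, with $a_t,v_t$ predictable and $\xi_t$ a sub-$\psi$ noise. Their main result (Lemma 2.1 with Theorems 2.3 and 2.5) unrolls the recursion and applies a time-uniform boundary to the noise sum. The unknown $\|v_t\|$ is replaced by its largest value on $\{Z_{t-1}\le R_{t-1}\}$, so we call the result a \emph{plug-in} envelope. Three questions remain. The last two are posed in the conclusion of \cite{BR}.
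\begin{itemize}
\item[(i)] Sharpness: \emph{how much does the plug-in step lose?} It charges the noise as if the error had always been on the envelope.
\item[(ii)] Adaptivity: \emph{may the step size depend on the current gradient?} It does in AdaGrad and Adam.
\item[(iii)] Dependence: \emph{may the data come from one Markov trajectory?} This is the usual situation in temporal difference (TD) learning.
\end{itemize}
We answer all three for the more general recursion
\begin{equation}\label{eq:rec}
Z_t\le a_tZ_{t-1}+b_t+c_t\,m(Z_{t-1})+\ip{v_t}{\Gamma_t\xi_t},\qquad \|v_t\|\le m(Z_{t-1}).
\end{equation}
The \emph{modulus} $m$ is any known nondecreasing function, and $v_t$ is predictable. The observable scalars $a_t,b_t,c_t$ and the observable matrix $\Gamma_t$ may all depend on $\xi_t$. The construction has two steps.
\begin{itemize}
\item A \emph{pathwise module} measures the excess of $Z_t$ over the noiseless solution in the scale $\int dz/m(z)$. This excess is at most a reflected walk whose weights are bounded by observable quantities (Lemma~\ref{lem:path}). No earlier envelope is needed for this bound.
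\item A \emph{statistical module} bounds the reflected walk. For martingale noise, existing boundaries apply at level $\alpha/2$. For dependent noise we prove a new boundary, which estimates the long-run covariance online (Proposition~\ref{prop:dep}).
\end{itemize}
Together they give our main result, Theorem~\ref{thm:main}. Theorem~\ref{thm:sharp} shows that its leading constant is optimal for every modulus $z^\theta$, $0<\theta<1$, and quantifies the plug-in loss. Theorem~\ref{thm:markov} gives its exact asymptotic size with adaptive steps and Markovian data. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Bonnerjee and Ramdas \cite{BR} & Chang et al.\ \cite{CHM} & This paper\\
\midrule
Scope & general recursion & strongly convex SGD & general recursion\\
Step sizes & predictable & prescribed & adapted, matrix-valued\\
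Noise & sub-$\psi$ & martingale differences & sub-$\psi$ or Markovian\\
Sharp constant & no (Theorem~\ref{thm:sharp}) & $\theta=1/2$, known proxy & all $\theta\in(0,1)$, known proxy;\\
 & & & $\theta=1/2$, unknown covariance\\
\bottomrule
\end{tabular}
\caption{Observable, nonasymptotic envelopes. Here $m(z)=z^\theta$, and ``proxy'' means a sub-Gaussian variance proxy.}\label{tab}
\end{table}

\subsection{Prior Work}
\paragraph{Time-uniform bounds for stochastic optimization.}
Observable envelopes for SGD were introduced in \cite{AJ}. The recursive plug-in argument and its empirical Bernstein form are due to \cite{ALBJ}. Certificates for Muon-type methods, with predictable steps and unbiased gradients, appear in \cite{ADHR}.

The closest work after \cite{BR} is that of Chang, Hu and Mostajeran \cite{CHM} on Riemannian SGD. They avoid the plug-in step by choosing exponential slopes so that intermediate errors cancel; see \cite{HLPR} for a related device. The cancellation requires a variance proxy that is linear in $Z_{t-1}$. For a known sub-Gaussian proxy they state sharp last-iterate constants (the posted version omits proofs), and we claim no novelty for that case. At unknown scale they state the correct order under a fourth-moment condition. For bounded Euclidean noise, our Corollary~\ref{cor:exact} attains the sharp constant with the proxy replaced by the top eigenvalue of the unknown covariance. That eigenvalue is never larger than a valid proxy and can be arbitrarily smaller.

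Deterministic time-uniform bounds are proved in \cite{PRS} and, for Markovian noise, in \cite{Kar,SCA}. They do not adapt to the observed run.

\paragraph{Probabilistic ingredients.}
The scale $\int dz/m$ is the Lamperti transform of diffusion theory, and the reflected walk is the CUSUM statistic \cite{Page}. Dominating it by a martingale with flipped signs is a discrete form of the L\'evy--Tanaka argument. Cutkosky and Mehta \cite{CM} use such signs to bound the norm of a vector martingale. We also use the martingale--coboundary decomposition \cite{Gordin,BMP}, stitching \cite{Howard} with the predictable truncation of \cite{ALBJ}, predictable surrogates for adaptive steps \cite{WWB}, and an auxiliary sequence for momentum as in \cite{CLSH}. Other empirical concentration inequalities for dependent data can be found in \cite{Mirzaei,Jerison}. Our application requires one that is time-uniform and allows unobserved random weights.

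\subsection{Organization of the paper}
Section~\ref{se:tools} develops the general envelope and \S\ref{se:opt} studies its optimality. Section~\ref{se:appl} treats TD learning and adaptive gradient methods. The appendix contains the proofs, section by section.

\paragraph{Notations.}
All processes are adapted to a filtration $(\F_t)$, and $\E_t=\E[\,\cdot\mid\F_t]$. A quantity with index $t$ is \emph{predictable} if it is $\F_{t-1}$-measurable, and \emph{observable} if the user can compute it at time $t$. Matrices carry the operator norm. We write $\ell(V)=\log\log V$ for large $V$, and $x_t\sim y_t$ if $x_t/y_t\to1$. The reflected walk of a real sequence $x$ is
\[
\CU_t(x)=\max_{0\le j\le t}\sum_{s=j+1}^tx_s,\qquad\text{so that}\quad \CU_0=0,\quad \CU_t=(\CU_{t-1}+x_t)_+ .
\]

\section{Probabilistic tools: reflected walks and boundaries}\label{se:tools}
In \eqref{eq:rec}, let $m:[0,\infty)\to[0,\infty)$ be nondecreasing and positive on $(0,\infty)$. Let $a_t>0$, $b_t,c_t\ge0$ and $\Gamma_t\in\R^{d\times d}$ be observable. Given an observable $R_0>0$, the noiseless solution is
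\[
P_0=R_0,\qquad P_t=a_tP_{t-1}+b_t .
\]
Choose observable $\rho_t>0$ such that
\begin{equation}\label{eq:rho}
a_t\,m(y)\le\rho_t\,m(a_ty+b_t)\quad\text{for all }y\ge P_{t-1}.
\end{equation}
For $m(z)=\kappa z^\theta$ we always take $\rho_t=a_t^{1-\theta}$. If $a_t=1$, then $\rho_t=1$ works for every $m$. Put
\[
A_t=\prod_{s\le t}a_s,\qquad B_t=\prod_{s\le t}\rho_s,\qquad K_t=\frac{\Gamma_t}{a_tB_{t-1}},\qquad \wt c_t=\frac{c_t}{a_tB_{t-1}},
\]
and $u_t=v_t/\max\{\|v_t\|,m(Z_{t-1}\vee P_{t-1})\}$. Thus $u_t$ is predictable and $\|u_t\|\le1$.

\begin{lem}[Reduction to a reflected walk]\label{lem:path}
On any path on which $Z_0\le R_0$ and \eqref{eq:rec} holds at times $1,\dots,t$,
\[
\int_{P_t}^{Z_t\vee P_t}\frac{dz}{m(z)}\le B_t\,\CU_t\big(\wt c+\ip{u}{K\xi}\big).
\]
\end{lem}

The lemma is deterministic, so it needs no predictability. To bound its right side, choose a predictable, observable forecast $\wh K_t$ of $K_t$, with $\wh K_0=0$. If $K_t$ is predictable, take $\wh K_t=K_t$. Write
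\[
M_t=\|\wh K_t\|,\qquad M_t^*=\max_{s\le t}M_s,\qquad w_t=\wh K_t^\top u_t,\qquad w_0=0 .
\]

\subsection{Assumptions on $\xi_t$}
Either of the following two assumptions will suffice.

\begin{asmp}[A boundary is available]\label{as:1}
There is an observable $\mathcal U_t\ge0$ such that $\IP(\exists t:\sum_{s\le t}\ip{w'_s}{\xi_s}>\mathcal U_t)\le\alpha/2$ for every predictable sequence $w'$ with $\|w'_s\|\le M_s$.
\end{asmp}

For example, suppose that $\E_{t-1}\exp(\ip{y}{\xi_t}-\nu_t\|y\|^2/2)\le1$ for all $y\in\R^d$, with $\nu_t\ge0$ observable. Take $\lambda_j,p_j>0$ with $\sum_jp_j\le1$. By Ville's inequality and a union bound, Assumption~\ref{as:1} holds with
\begin{equation}\label{eq:stitch}
\mathcal U_t=\inf_j\Big\{\frac{\log(2/(\alpha p_j))}{\lambda_j}+\frac{\lambda_j}2\sum_{s\le t}\nu_sM_s^2\Big\}.
\end{equation}
More generally, Assumption~\ref{as:1} is the conclusion, at level $\alpha/2$, of \cite[Theorem 2.3]{BR} for mixing and stitching under sub-$\psi$ noise, and of \cite[Theorem 2.5]{BR} with $H\equiv0$ for betting.

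\begin{asmp}[Dependent noise]\label{as:2}
There are known constants $\sigma,\tau$ and an adapted, possibly unobserved, process $(h_t)_{t\ge0}$ such that almost surely
\[
\|\xi_t\|\le\sigma,\qquad\|h_t\|\le\tau,\qquad\E_{t-1}[\xi_t+h_t]=h_{t-1}.
\]
\end{asmp}
Bounded martingale differences satisfy this with $\tau=0$. For a Markov chain, $h_t$ comes from the Poisson equation; see \S\ref{se:appl}.

\subsection{A boundary for dependent noise}
Under Assumption~\ref{as:2} the relevant variance is that of the martingale difference $\zeta_t=\xi_t+h_t-h_{t-1}$, which is not observed. We recover it from discounted sums of the noise. Let $n_t=1+\log t$, $l_t=n_t^4$, $G_t=n_t\sigma+\tau$, and
\[
q_0=0,\qquad q_t=(1-1/n_t)q_{t-1}+\xi_t .
\]
Let $\wh q_t$ be an observable approximation of $q_t$, with an observable error bound $e_t\ge0$, where $\wh q_0=0$ and $e_0=0$. Starting from $N_0=0$, define
\begin{equation}\label{eq:D}
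\begin{gathered}
D_t=\frac2{n_t}\Big[\wh q_{t-1}\wh q_{t-1}^{\,\top}+(\tau+2e_{t-1})(\|\wh q_{t-1}\|+e_{t-1})I\Big],\\
N_t=(1-1/l_t)N_{t-1}+D_t,\qquad\wh\Sigma_t=N_{t-1}/l_t .
\end{gathered}
\end{equation}
For an observable $\Theta_t\ge0$, the variance process is
\begin{equation}\label{eq:V}
V_t=\sum_{s\le t}\big\|\wh K_s\wh\Sigma_s\wh K_s^\top\big\|+3M_t^*\Theta_t\Big(G_t^2+\max_{s\le t}\|N_s\|\Big).
\end{equation}
Finally, with $\lambda_j=e^{-j/\log j}$ and $k_j=1+1/\log j$, set
\begin{equation}\label{eq:W}
\W(V,J)=\inf\Big\{\frac{\log(2j\log^2j/\alpha)}{\lambda_j}+\frac{k_j^2\lambda_jV}2\ :\ j\ge4,\ \lambda_jJ\le\frac{k_j-1}{k_j^2}\Big\}.
\end{equation}

\begin{prop}[Empirical Bernstein boundary]\label{prop:dep}
Under Assumption~\ref{as:2}, with probability at least $1-\alpha$,
\[
\CU_t(\ip w\xi)\le\W(V_t,G_tM_t^*)+2\tau\Theta_t
\]
for every $t$ such that $\sum_{s\le t}\|w_s-w_{s-1}\|\le\Theta_t$ and $\|q_s-\wh q_s\|\le e_s$ for all $s<t$. Moreover,
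\begin{equation}\label{eq:Wlil}
\W(V,J)\sim\sqrt{2V\ell(V)}\qquad\text{as }V\to\infty\text{ with }J^2\ell(V)^3/V\to0 .
\end{equation}
\end{prop}

\subsection{The envelope}
Let $\sigma_t\in[0,\infty]$ be an observable bound on $\|\xi_t\|$. The cost of the bias and of the forecast is
\[
\Delta_t=\sum_{s\le t}\big(\wt c_s+\sigma_s\|K_s-\wh K_s\|\big),
\]
where $\infty\cdot0=0$. Hence no bound on the noise is needed when $K_t$ is predictable. Under Assumption~\ref{as:2} we also need observable $\omega_t$ and $e_t$ with
\begin{equation}\label{eq:side}
\|v_{t+1}-v_t\|\le\omega_t,\qquad|m(Z_t)-m(Z_{t-1})|\le\omega_t,\qquad\|q_t-\wh q_t\|\le e_t .
\end{equation}
In applications $\omega_t$ is a multiple of the length of the last step. We then take
\[
\Theta_t=\sum_{s\le t}\|\wh K_s-\wh K_{s-1}\|+\sum_{1\le s<t}M_s\chi_s,\qquad\chi_s=\frac{2\omega_s+|m(P_s)-m(P_{s-1})|}{m(P_s)} .
\]

\begin{thm}[General envelope]\label{thm:main}
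Put $U_t=\mathcal U_t+\Delta_t$ under Assumption~\ref{as:1}, or $U_t=\W(V_t,G_tM_t^*)+2\tau\Theta_t+\Delta_t$ under Assumption~\ref{as:2}. Define the observable sequence
\begin{equation}\label{eq:R}
R_t=\sup\Big\{r\ge P_t:\int_{P_t}^r\frac{dz}{m(z)}\le B_tU_t\Big\},\qquad t\ge1 .
\end{equation}
Suppose that $\IP(Z_0\le R_0)\ge1-\alpha_0$. Suppose that for each $t\ge1$, almost surely on $\bigcap_{s<t}\{Z_s\le R_s\}$, we have \eqref{eq:rec}, $\|\xi_t\|\le\sigma_t$ and, in the second case, \eqref{eq:side}. Then
\[
\IP(Z_t\le R_t\text{ for all }t\ge0)\ge1-\alpha-\alpha_0 .
\]
\end{thm}

For three common moduli, \eqref{eq:R} reads
\[
\begin{aligned}
m\equiv1:&\quad R_t=P_t+A_tU_t,\\
m(z)=\kappa\sqrt z:&\quad R_t=\big(\sqrt{P_t}+\tfrac\kappa2\sqrt{A_t}\,U_t\big)^2,\\
m(z)=z:&\quad R_t=P_te^{U_t}.
\end{aligned}
\]
The coefficients may depend on earlier envelopes. Hence the first line recovers the plug-in envelope, with its boundary at level $\alpha/2$, when the plug-in bound on $\|v_t\|$ is absorbed into $\Gamma_t$. The second line applies to the recursions derived in \cite{BR} for last-iterate SGD, Oja's algorithm, TD learning and Bures--Wasserstein SGD.

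\section{Optimality properties}\label{se:opt}
We first compare the two recipes in the setting of \cite{BR}. Let $m(z)=z^\theta$ and $c_t=0$, let $a_t$ and $\Gamma_t$ be predictable, and let the noise have the variance proxy $\nu_t$ of \eqref{eq:stitch}. With $\wh K_t=K_t$, Theorem~\ref{thm:main} applies with
\[
U_t=\W(S_t,0),\qquad S_t=\sum_{s\le t}\nu_sM_s^2 .
\]
By a plug-in envelope we now mean any sequence with $\wt R_0=R_0$ and
\begin{equation}\label{eq:plug}
\wt R_t\ge P_t+A_t\,\mathsf u(\wt V_t),\qquad\wt V_t=\sum_{s\le t}\nu_s\big(\|\Gamma_s\|\wt R_{s-1}^{\,\theta}/A_s\big)^2,
\end{equation}
where $\mathsf u\ge0$ and $\mathsf u(V)\ge(1-o(1))\sqrt{2V\ell(V)}$. This covers all the boundaries in \cite[Corollary 2.4]{BR}. It also covers boundaries with the optimal iterated-logarithm constant, so the loss below is due to the plug-in step alone.

\begin{thm}[Sharpness and the plug-in loss]\label{thm:sharp}
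In the setting above, the following hold.
\begin{itemize}
\item[(i)] Let $\theta\in(0,1)$ and $p=1/(1-\theta)$. On every path on which $S_t\to\infty$, $S_t/S_{t-1}\to1$ and $P_t/A_t=o\big((S_t\ell(S_t))^{p/2}\big)$,
\[
R_t\sim A_t\Big(\frac{2S_t\ell(S_t)}{p^2}\Big)^{p/2},\qquad\wt R_t\ge(1-o(1))\,A_t\Big(\frac{2S_t\ell(S_t)}{p}\Big)^{p/2}.
\]
In particular $\liminf\wt R_t/R_t\ge p^{p/2}$.
\item[(ii)] Let $\theta=1$, and let $a_t\in(0,1)$ and $\nu_tM_t^2>0$ be constant in $t$. Then $R_t=P_te^{o(t)}$, whereas $\wt R_t\to\infty$.
\item[(iii)] For every $\theta\in(0,1)$ and every deterministic sequence $a_t>0$, there is a process satisfying \eqref{eq:rec} and the conditions of (i) for which $\limsup Z_t/R_t=1$ almost surely. For this process, any sequence $R'_t$ that satisfies \eqref{eq:goal} has $\limsup R'_t/R_t\ge1$ with probability at least $1-\alpha$.
\end{itemize}
\end{thm}

The loss $p^{p/2}$ equals $2$ at $\theta=1/2$ and $16$ at $\theta=3/4$, and it is unbounded as $\theta\uparrow1$. In (ii) with $b_t=0$, our envelope decays at the noiseless geometric rate.

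\section{Applications with Markovian data and adaptive steps}\label{se:appl}
Let $(X_t)_{t\ge0}$ be a Markov chain with respect to $(\F_t)$, with kernel $\mathsf P$, stationary law $\pi$ and any initial law. Assume that a known $T$ satisfies
\[
\sum_{k\ge1}\sup_s\|\mathsf P^k(s,\cdot)-\pi\|_1\le T,
\]
where $\|\cdot\|_1$ is the total mass of the variation measure. For independent, identically distributed data, $T=0$. The algorithm observes $g_t=g(x_{t-1},X_t)$, and $\bar g(x)=\int g(x,s)\,\pi(ds)$ is the mean field. For known $L,\sigma_0>0$, we assume that each $g(\cdot,s)$ is $L$-Lipschitz and that $\|g(x,s)-\bar g(x)\|\le\sigma_0$ on the domain of the algorithm. We also assume a known $R_0\ge Z_0$. Define
\begin{equation}\label{eq:poisson}
\begin{gathered}
h(x,s)=\sum_{k\ge1}\int\big(\bar g(x)-g(x,s')\big)\,\mathsf P^k(s,ds'),\qquad h_t=h(x_t,X_t),\\
\delta_t=h(x_t,X_t)-h(x_{t-1},X_t),\qquad\xi_t=\bar g(x_{t-1})-g_t-\delta_t .
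\end{gathered}
\end{equation}
Replacing $\mathsf P^k$ by $\mathsf P^k-\pi$ does not change $h$. Hence $\|h\|\le T\sigma_0$, and $h$ is $TL$-Lipschitz in $x$. Shifting the series gives $\E_{t-1}[\xi_t+h_t]=h_{t-1}$. So Assumption~\ref{as:2} holds, with
\[
\tau=T\sigma_0,\qquad\sigma_t=\sigma=(1+2T)\sigma_0,\qquad\|\delta_t\|\le TL\|x_t-x_{t-1}\| .
\]

\subsection{Set-up and optimization module for SGD and TD learning}\label{se:td}
Let $\mathcal X$ be closed and convex. Let $x^\star\in\mathcal X$ satisfy $\bar g(x^\star)=0$ and $\ip{\bar g(x)}{x-x^\star}\ge\mu\|x-x^\star\|^2$ on $\mathcal X$, with $\mu>0$ known. Starting from $x_0\in\mathcal X$, run
\[
x_t=\Pi_{\mathcal X}(x_{t-1}-\eta_tg_t),
\]
where the observable step $\eta_t>0$ may depend on $g_t$.

This covers SGD under the restricted secant inequality. It also covers projected linear TD(0) along one trajectory of a finite ergodic chain, with bounded rewards, features $\|\phi\|\le1$ and discount $\gamma$. There $X_t$ is the $t$-th transition, $\mathcal X$ is a ball containing the TD fixed point, and
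\[
g(x,(s,r,s'))=\phi(s)\big[(\phi(s)-\gamma\phi(s'))^\top x-r\big].
\]
We may take $L=1+\gamma$ and, by stationarity and Cauchy--Schwarz, any positive $\mu\le(1-\gamma)\lambda_{\min}(\E_\pi\phi\phi^\top)$. The value function need not be linear in $\phi$.

\begin{prop}\label{prop:td}
The measure $Z_t=\|x_t-x^\star\|^2$ satisfies \eqref{eq:rec} and the first two bounds in \eqref{eq:side} with $m(z)=2\sqrt z$, $v_t=2(x_{t-1}-x^\star)$, $\Gamma_t=\eta_tI$, $\omega_t=2\|x_t-x_{t-1}\|$ and
\[
a_t=e^{-2\mu\eta_t},\qquad b_t=\eta_t^2(\|g_t\|^2+\sigma_0^2),\qquad c_t=\eta_tTL\|x_t-x_{t-1}\| .
\]
On $\{Z_t\le R_t\}$ we have $\|\bar g(x_t)\|\le\Lambda_t:=L\sqrt{R_t}$.
\end{prop}
The term $\sigma_0^2$ in $b_t$ serves only to bound $P_t$ from below.

\subsection{Set-up and optimization module for AdaGrad and Adam}\label{se:adam}
Let $\bar g=\nabla F$ on $\R^d$, where $F$ has minimum $F^\star$ and satisfies the Polyak--\L ojasiewicz inequality $\|\nabla F\|^2\ge2\mu(F-F^\star)$, with $\mu>0$ known. For $\beta_1\in[0,1)$ and $\wt g_0=0$, run
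\[
\wt g_t=\beta_1\wt g_{t-1}+(1-\beta_1)g_t,\qquad x_t=x_{t-1}-H_t\wt g_t .
\]
Here $H_t\succeq0$ is any observable symmetric matrix, and $H_0=0$. This includes AdaGrad, RMSProp, AMSGrad and Adam, with bias corrections absorbed into $H_t$. Put $\beta'=\beta_1/(1-\beta_1)$ and $y_t=x_t-\beta'H_t\wt g_t$.

\begin{prop}\label{prop:adam}
The measure $Z_t=F(y_t)-F^\star$ satisfies \eqref{eq:rec} and the first two bounds in \eqref{eq:side} with $m(z)=\sqrt{2Lz}$, $v_t=\nabla F(y_{t-1})$, $\Gamma_t=H_t$, $\omega_t=L\|y_t-y_{t-1}\|$ and
\begin{gather*}
a_t=e^{-2\mu\lambda_{\min}(H_t)},\qquad b_t=\tfrac L2\big(\|y_t-y_{t-1}\|^2+\sigma_0^2\|H_t\|^2\big),\\
c_t=L\|H_t\|\big(\|x_{t-1}-y_{t-1}\|+T\|x_t-x_{t-1}\|\big)+\beta'\|(H_t-H_{t-1})\wt g_{t-1}\| .
\end{gather*}
Let $\Lambda_t:=\sqrt{2LR_t}+L\|x_t-y_t\|$. On $\{Z_t\le R_t\}$ we have $\|\bar g(x_t)\|\le\Lambda_t$ and $F(x_t)-F^\star\le\Lambda_t^2/(2L)$.
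\end{prop}

\subsection{Boundaries and their rates}
In both modules $m(z)=\kappa\sqrt z$, with $\kappa^2=4$ or $\kappa^2=2L$. Take $\wh K_t=\Gamma_{t-1}/B_{t-1}$, where $\Gamma_0=0$. Starting from zero, compute
\[
\wt q_t=(1-1/n_t)\wt q_{t-1}-g_t,\qquad\wt e_t=(1-1/n_t)\wt e_{t-1}+\Lambda_{t-1}+TL\|x_t-x_{t-1}\| .
\]
Let $\wh q_t$ be the projection of $\wt q_t$ onto the centered ball of radius $n_t\sigma$, and let $e_t=\min\{\wt e_t,2n_t\sigma\}$. Define $R_t$ by \eqref{eq:R} under Assumption~\ref{as:2}. This needs no additional gradients and stores $O(d^2)$ numbers.

When $\bar g$ has a unique zero $x^\star$, as it always does in \S\ref{se:td}, denote the long-run covariance by
\[
\Sigma=\lim_{n\to\infty}n^{-1}\operatorname{Cov}_\pi\Big(\sum_{t\le n}g(x^\star,X_t)\Big).
\]

\begin{thm}[Adaptive steps and Markovian data]\label{thm:markov}
In the setting of \S\ref{se:td} or \S\ref{se:adam}, the following hold.
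\begin{itemize}
\item[(i)] For every step-size rule, the event $\mathcal E=\{Z_t\le R_t\text{ for all }t\}$ has probability at least $1-\alpha$.
\item[(ii)] Let $\beta\in(0,1)$. Consider the paths in $\mathcal E$ on which $(x_t)$ is bounded, all eigenvalues of $\Gamma_t$ are $\asymp t^{-\beta}$, and $\|\Gamma_t-\Gamma_{t-1}\|=O(t^{-2\beta})$. On almost every such path, $R_t=O(t^{-\beta}\log t)$.
\item[(iii)] If in addition $x^\star$ is unique, $\Sigma\ne0$ and $t^\beta\Gamma_t\to H$, then
\[
R_t\sim\frac{\kappa^2(1-\beta)\,\|H\Sigma H\|}{4\mu\,\lambda_{\min}(H)}\cdot\frac{\log t}{t^\beta}.
\]
\end{itemize}
\end{thm}

The constant in (iii) involves neither $T$ nor $\sigma_0$, and the procedure does not know $\Sigma$. The constant also does not depend on whether the steps are predictable.

Boundedness of $(x_t)$ is automatic for projected TD learning. For Adam with a positive regularizer and learning rate proportional to $t^{-\beta}$, the conditions on $\Gamma_t$ in (ii) hold on bounded paths when $1-\beta_{2,t}=O(t^{-\beta})$. With constant $\beta_2$, part (i) still applies, but we claim no decay; Adam itself may then fail to converge \cite{RKK}.

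\begin{cor}[AdaGrad]\label{cor:ada}
In \S\ref{se:adam}, let $H_t=\eta_\circ\diag_i(1+\sum_{s\le t}g_{s,i}^2)^{-1/2}$ with $\eta_\circ>0$. Suppose that $x^\star$ is unique, $\Sigma\ne0$, and $\inf_x\E_\pi g_i(x,\cdot)^2>0$ for each $i$. Then, almost surely on $\mathcal E\cap\{\sup_t\|x_t\|<\infty\}$, Theorem~\ref{thm:markov}(iii) holds with $\beta=1/2$ and $H=\eta_\circ\diag_i(\E_\pi g_i(x^\star,\cdot)^2)^{-1/2}$.
\end{cor}

\begin{cor}[Exactness and the gain in dimension]\label{cor:exact}
In \S\ref{se:td}, let $\eta_t=\eta_\circ t^{-\beta}$ with $\beta\in(0,1)$ and $0<2\mu\eta_\circ<1$, and let $\Sigma\ne0$. In each case below, almost surely on $\mathcal E$,
\[
R_t\sim(1-\beta)\,\lambda_{\max}(\Sigma)\,\eta_t\log t/\mu,
\]
and the stated conclusion holds.
\begin{itemize}
\item[(i)] If $\mathcal X=\R^d$ and $g(x,s)=\mu(x-y(s))$ with $y$ bounded, then $\limsup Z_t/R_t=1$.
\item[(ii)] If $\mathcal X$ is bounded and the $X_t$ are i.i.d., then every plug-in envelope \eqref{eq:plug} for this algorithm with $\nu_t=\|g_t\|^2$ satisfies $\liminf\wt R_t/R_t\ge2\tr\Sigma/\lambda_{\max}(\Sigma)$.
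\end{itemize}
\end{cor}
By (i), the constant is attained for every such chain and in every dimension. The proxy in (ii) is the one used by the single-sample empirical Bernstein envelopes of \cite{ALBJ,BR}. For isotropic noise the ratio is at least $2d$.

\section{Conclusion}
Passing to a reflected walk removes the plug-in step from the recipe of \cite{BR}. It gives optimal leading constants and extends the recipe to adapted step sizes and Markovian noise. Coverage is nonasymptotic, but our comparisons of width are asymptotic: we do not claim that the new envelope is smaller at every finite $t$. The two envelopes can be combined by splitting $\alpha$ and taking their minimum. For dependent data we assume bounded noise and a known, possibly very loose, mixing bound. Removing these two assumptions remains open.

\appendix
\section{Proofs of results in \S\ref{se:tools}}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
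Let $\Phi(z)=\int_1^zdy/m(y)$ and $\Psi_t=\Phi(Z_t\vee P_t)-\Phi(P_t)$, so that $\Psi_0=0$. Put
\[
x=Z_{t-1}\vee P_{t-1},\qquad\delta=\frac{c_t+\ip{u_t}{\Gamma_t\xi_t}}{a_t},\qquad y=x+m(x)\delta .
\]
By \eqref{eq:rec} and the monotonicity of $m$, we have $v_t=m(x)u_t$ and $Z_t\le a_ty+b_t$. If $y\le P_{t-1}$, then $Z_t\le P_t$ and $\Psi_t=0$. Otherwise $Z_t\vee P_t\le a_ty+b_t$, and
\[
\Psi_t\le\int_{P_{t-1}}^y\frac{a_t\,dz}{m(a_tz+b_t)}\overset{(a)}\le\rho_t\big(\Phi(y)-\Phi(P_{t-1})\big)\overset{(b)}\le\rho_t(\Psi_{t-1}+\delta).
\]
Here (a) is \eqref{eq:rho}, and (b) is the tangent bound $\Phi(y)\le\Phi(x)+(y-x)/m(x)$ for the concave function $\Phi$. In both cases
\[
\Psi_t/B_t\le\big(\Psi_{t-1}/B_{t-1}+\wt c_t+\ip{u_t}{K_t\xi_t}\big)_+ .
\]
The claim follows by induction.
\end{proof}

\begin{lem}[Sign flips]\label{lem:sign}
For a real sequence $x$, let $Y_0=0$ and $Y_t=Y_{t-1}+\varsigma_tx_t$, where $\varsigma_t=1$ if $Y_{t-1}\ge0$ and $\varsigma_t=-1$ otherwise. Then $\CU_t(x)\le|Y_t|$. If $x$ is adapted, then $\varsigma$ is predictable.
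\end{lem}
\begin{proof}
We have $|Y_t|\ge(\varsigma_tY_t)_+=(|Y_{t-1}|+x_t)_+$. Now use induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dep}]
Put $f_t=q_t+h_t$ and $f_t'=\E_{t-1}f_t$. Assumption~\ref{as:2} gives
\[
f_t'=f_{t-1}-q_{t-1}/n_t,\qquad f_t-f_t'=\xi_t+h_t-h_{t-1}=\zeta_t .
\]
By induction $\|q_t\|\le n_t\sigma$, so $\|f_t\|$ and $\|f'_t\|$ are at most $G_t$. Apply Lemma~\ref{lem:sign} to $x_t=\ip{w_t}{\zeta_t}$, and let
\[
Q_t=\sum_{s\le t}\big(\ip{w_s}{f_s}^2-\ip{w_s}{f_s'}^2\big).
\]

\emph{Step 1: a supermartingale.} Fix $j\ge4$, write $\lambda=\lambda_j$ and $k=k_j$, and let $\varphi(y)=y-k^2y^2/2$. Since $(e^\varphi)''=e^\varphi[(1-k^2y)^2-k^2]$, the function $e^\varphi$ is concave on $|y|\le(k-1)/k^2$. Let $\iota_s$ be the indicator of $\lambda G_sM_s^*\le(k-1)/k^2$. It is predictable and nonincreasing in $s$. By the conditional Jensen inequality, for each choice of sign,
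\[
\exp\sum_{s\le t}\iota_s\Big[\varphi\big(\pm\lambda\varsigma_s\ip{w_s}{f_s}\big)-\varphi\big(\pm\lambda\varsigma_s\ip{w_s}{f_s'}\big)\Big]
\]
is a nonnegative supermartingale started at $1$. When $\iota_t=1$ it equals $\exp(\pm\lambda Y_t-k^2\lambda^2Q_t/2)$.

Apply Ville's inequality at level $\alpha/(2j\log^2j)$, and note that $\sum_{j\ge4}(j\log^2j)^{-1}\le1/\log3<1$. With probability at least $1-\alpha$, we obtain for all $t$
\begin{equation}\label{eq:Y}
Q_t\le V_t\quad\Longrightarrow\quad|Y_t|\le\W(V_t,G_tM_t^*).
\end{equation}

\emph{Step 2: $Q_t\le V_t$.} Let $t$ satisfy the two conditions of the proposition. Define
\begin{equation}\label{eq:D0}
D_s^\circ=f_{s-1}f_{s-1}^\top-f_s'f_s'^\top=\Big(\frac2{n_s}-\frac1{n_s^2}\Big)q_{s-1}q_{s-1}^\top+\frac{q_{s-1}h_{s-1}^\top+h_{s-1}q_{s-1}^\top}{n_s}.
\end{equation}
If $\|q-\wh q\|\le e$ and $\|h\|\le\tau$, then every unit vector $z$ satisfies
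\[
\ip zq^2+\ip zq\ip zh\le\ip z{\wh q}^2+(\tau+2e)(\|\wh q\|+e).
\]
Hence $D_s^\circ\preceq D_s=\wh\Sigma_s+N_s-N_{s-1}$ for $s\le t$. With $\Omega_s=f_sf_s^\top+N_s$, this gives
\[
Q_t\le\sum_{s\le t}w_s^\top\wh\Sigma_sw_s+\sum_{s\le t}w_s^\top(\Omega_s-\Omega_{s-1})w_s .
\]
The first sum is at most the first term of \eqref{eq:V}, because $\|u_s\|\le1$. Summation by parts turns the second into
\[
w_t^\top\Omega_tw_t+\sum_{s\le t}(w_{s-1}-w_s)^\top\Omega_{s-1}(w_{s-1}+w_s).
\]
Since $\|w_t\|\le\min\{M_t^*,\Theta_t\}$, this is at most $3M_t^*\Theta_t\max_{0\le s\le t}\|\Omega_s\|$. Therefore $Q_t\le V_t$.

\emph{Step 3: the coboundary.} For $0\le i<t$,
\[
\sum_{s=i+1}^t\ip{w_s}{h_{s-1}-h_s}=\Big[\ip{w_{i+1}}{h_i}+\sum_{s=i+1}^{t-1}\ip{w_{s+1}-w_s}{h_s}\Big]-\ip{w_t}{h_t}.
\]
As $w_0=0$, the bracket and the last term are each at most $\tau\Theta_t$ in absolute value. Thus $\CU_t(\ip w\xi)\le\CU_t(\ip w\zeta)+2\tau\Theta_t\le|Y_t|+2\tau\Theta_t$. Together with \eqref{eq:Y}, this proves the first claim.

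\emph{Step 4: proof of \eqref{eq:Wlil}.} Since $\lambda_{j+1}/\lambda_j\to1$, we can choose $j$ with $\lambda_j\sim\sqrt{2\ell(V)/V}$. Then $\log j\sim\ell(V)$ and $\lambda_jJ\log j\to0$, so $j$ is eventually allowed in \eqref{eq:W}. Its value is $(1+o(1))\sqrt{2V\ell(V)}$.

For the lower bound, fix $\epsilon\in(0,1)$. If $\log j\ge(1-\epsilon)\ell(V)$, the value of $j$ is at least $\sqrt{2(1-\epsilon)V\ell(V)}$ by the AM--GM inequality. Otherwise $\lambda_j\ge\exp(-(\log V)^{1-\epsilon})$, and the value is at least $V^{1-o(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Under Assumption~\ref{as:1}, apply Lemma~\ref{lem:sign} to $\ip{w_t}{\xi_t}$, and use the assumption for the two predictable sequences $\pm\varsigma_tw_t$. With probability at least $1-\alpha$, we get $\CU_t(\ip w\xi)\le\mathcal U_t$ for all $t$. Under Assumption~\ref{as:2}, take the event of Proposition~\ref{prop:dep} instead. In either case, intersect the event with $\{Z_0\le R_0\}$ and argue by induction on $t$.

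Suppose that $Z_s\le R_s$ for all $s<t$. Then the hypotheses hold at times $1,\dots,t$. Under Assumption~\ref{as:2} we must still bound the variation of $w$. Put $m_s=m(Z_s)\vee m(P_s)$. For $1\le s<t$,
\[
u_{s+1}-u_s=\frac{v_{s+1}-v_s}{m_s}+u_s\,\frac{m_{s-1}-m_s}{m_s}.
\]
By \eqref{eq:side}, $|m_s-m_{s-1}|\le\omega_s+|m(P_s)-m(P_{s-1})|$, and so $\|u_{s+1}-u_s\|\le\chi_s$. Also $\|w_1\|\le\|\wh K_1\|$ and
\[
w_{s+1}-w_s=(\wh K_{s+1}-\wh K_s)^\top u_{s+1}+\wh K_s^\top(u_{s+1}-u_s).
\]
Hence $\sum_{s\le t}\|w_s-w_{s-1}\|\le\Theta_t$, as required.

In both cases we conclude that
\[
\CU_t\big(\wt c+\ip u{K\xi}\big)\le\CU_t(\ip w\xi)+\Delta_t\le U_t .
\]
Lemma~\ref{lem:path} and \eqref{eq:R} now give $Z_t\le R_t$.
\end{proof}

\section{Proofs of results in \S\ref{se:opt}}
\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $r_t=\wt R_t/A_t$. Then \eqref{eq:plug} gives
\begin{equation}\label{eq:r}
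r_t\ge R_0+\mathsf u(\wt V_t)\ \ (t\ge1),\qquad\wt V_t-\wt V_{t-1}=(S_t-S_{t-1})\,r_{t-1}^{2\theta}.
\end{equation}
In particular $\wt V_t\ge R_0^{2\theta}S_t$.

(i) By \eqref{eq:R}, $(R_t/A_t)^{1/p}=(P_t/A_t)^{1/p}+\W(S_t,0)/p$. The first claim follows from \eqref{eq:Wlil}.

For the second, let $\Upsilon_t=S_t^p\ell(S_t)^{p-1}$ and $x_t=\wt V_t/\Upsilon_t$. Since $\ell(\wt V_t)\ge(1-o(1))\ell(S_t)$,
\begin{equation}\label{eq:r2}
r_t^2\ge(1-o(1))\,2x_t\,(S_t\ell(S_t))^p .
\end{equation}
Since $S_t/S_{t-1}\to1$, we have $\Upsilon_t-\Upsilon_{t-1}=(p+o(1))(S_t\ell(S_t))^{p-1}(S_t-S_{t-1})$. Using $p\theta=p-1$ in \eqref{eq:r}, we get
\begin{equation}\label{eq:x}
\wt V_t-\wt V_{t-1}\ge(1-o(1))\,\frac{(2x_{t-1})^\theta}p\,(\Upsilon_t-\Upsilon_{t-1}).
\end{equation}
Choose $t_0$ beyond which the factor $1-o(1)$ exceeds $1/2$. Choose $0<\epsilon\le x_{t_0}$ so small that $(2\epsilon)^\theta\ge2p\epsilon$. By induction, \eqref{eq:x} gives $x_t\ge\epsilon$ for all $t\ge t_0$. Hence $\underline x=\liminf x_t>0$.

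Summing \eqref{eq:x} and using $\Upsilon_t\to\infty$ gives $\underline x\ge(2\underline x)^\theta/p$, that is, $\underline x\ge2^{p-1}/p^p$. Substituting this into \eqref{eq:r2} proves the claim.

(ii) Here $S_t=ct$ for some $c>0$, so $\log(R_t/P_t)=\W(ct,0)=o(t)$. By \eqref{eq:r}, $\wt V_t\to\infty$, and eventually $\wt V_t\ge\wt V_{t-1}(1+c\,\ell(\wt V_{t-1}))$. Thus $\wt V_t/\wt V_{t-1}\to\infty$. For large $t$ we have $\wt R_t\ge a_1^t\,\wt V_t^{1/2}$, which tends to infinity.

(iii) Let $\xi_t$ be independent uniform signs, so that $\nu_t=1$. Put $Y_t=\sum_{s\le t}\xi_s$, $I_t=Y_t^2+t+1$, $Z_t=A_tI_t^{p/2}$ and $R_0=1$. Then
\[
I_t-I_{t-1}=2Y_{t-1}\xi_t+2=2Y_t\xi_t .
\]
Hence $|I_t-I_{t-1}|\le4\sqrt{I_{t-1}}$ and $1/3\le I_t/I_{t-1}\le5$. By Taylor's formula, for a constant $C_p>0$,
\[
I_t^{p/2}\le I_{t-1}^{p/2}+pI_{t-1}^{p/2-1}Y_{t-1}\xi_t+C_pI_{t-1}^{p/2-1}.
\]
After multiplication by $A_t$, this is \eqref{eq:rec} with
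\[
v_t=Z_{t-1}^\theta Y_{t-1}/\sqrt{I_{t-1}},\qquad\Gamma_t=pA_t/A_{t-1}^\theta,\qquad b_t=C_pA_tI_{t-1}^{p/2-1}.
\]
Thus $M_t=p$ and $S_t=p^2t$. The classical law of the iterated logarithm gives $\limsup I_t/(2t\ell(t))=1$ almost surely. Since also $I_t\ge t$,
\[
P_t/A_t=O\big(t^{p/2}\ell(t)^{(p/2-1)_+}\big)=o\big((t\ell(t))^{p/2}\big).
\]
By (i), $R_t\sim A_t(2t\ell(t))^{p/2}$, so $\limsup Z_t/R_t=1$. The last assertion holds on the event that $R'_t\ge Z_t$ for all $t$.
\end{proof}

\section{Proofs of results in \S\ref{se:appl}}
\subsection{The optimization modules}
\begin{proof}[Proof of Proposition~\ref{prop:td}]
The projection is nonexpansive, so $Z_t\le Z_{t-1}-\eta_t\ip{v_t}{g_t}+\eta_t^2\|g_t\|^2$. Substitute $g_t=\bar g(x_{t-1})-\xi_t-\delta_t$. Then use $\ip{v_t}{\bar g(x_{t-1})}\ge2\mu Z_{t-1}$, the bound on $\delta_t$, and $1-y\le e^{-y}$. The bounds in \eqref{eq:side} follow from the triangle inequality. Finally, $\bar g$ is $L$-Lipschitz and vanishes at $x^\star$.
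\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adam}]
Since $(1+\beta')\wt g_t=\beta'\wt g_{t-1}+g_t$,
\begin{align*}
y_t-y_{t-1}&=-H_tg_t-\beta'(H_t-H_{t-1})\wt g_{t-1}\\
&=-H_tv_t+H_t\xi_t+\big[H_t\big(v_t-\nabla F(x_{t-1})+\delta_t\big)-\beta'(H_t-H_{t-1})\wt g_{t-1}\big].
\end{align*}
The bracket has norm at most $c_t$. Smoothness gives $Z_t\le Z_{t-1}+\ip{v_t}{y_t-y_{t-1}}+b_t$ and $\|\nabla F\|\le\sqrt{2L(F-F^\star)}$. Also $\ip{v_t}{H_tv_t}\ge2\mu\lambda_{\min}(H_t)Z_{t-1}$. Together these prove \eqref{eq:rec}.

The same gradient bound shows that $\sqrt{2L(F-F^\star+\epsilon)}$ is $L$-Lipschitz for every $\epsilon>0$, and hence for $\epsilon=0$. The remaining claims follow from this and the Lipschitz property of $\nabla F$.
\end{proof}

\subsection{Consistency of the covariance estimate}
The construction \eqref{eq:poisson} applies to any bounded function $\phi(x,s)$ that is Lipschitz in $x$, uniformly in $s$. It gives
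\begin{equation}\label{eq:decomp}
\phi(x_{t-1},X_t)-\E_\pi\phi(x_{t-1},\cdot)=\zeta^\phi_t+h^\phi_{t-1}-h^\phi_t+O(\|x_t-x_{t-1}\|),
\end{equation}
where $\zeta^\phi$ is a bounded martingale difference sequence and $h^\phi$ is bounded. The last term is absent if $\phi$ does not depend on $x$.

\begin{lem}\label{lem:cov}
Almost surely, on the event that $\|q_t-\wh q_t\|\le e_t$ for all $t$ and $e_t=O(1)$, the sequence $\wh\Sigma_t$ is bounded. If also $x_t\to x^\star$, then $\wh\Sigma_t\to\Sigma$.
\end{lem}
\begin{proof}
For a sequence $z$, let $\Av_t[z]=l_t^{-1}\sum_{s\le t}z_s\prod_{r=s+1}^t(1-1/l_r)$. Then $\wh\Sigma_{t+1}=(l_t/l_{t+1})\Av_t[D]$. The weights in $\Av_t$ are nondecreasing in $s$ and at most $1/l_t$. Their sum is at most $1$, and it tends to $1$ because $l_t-l_{t-1}\to0$. This yields three facts.
\begin{itemize}
\item[(a)] If $z_s$ converges, then $\Av_t[z]$ has the same limit.
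\item[(b)] If $z_s=O(n_s^2)$, then $\Av_t[(z_s-z_{s-1})_s]=O(n_t^2/l_t)\to0$, by summation by parts.
\item[(c)] If $z_s$ are martingale differences bounded by $Cn_s$ for a constant $C$, then $\Av_t[z]\to0$ almost surely. Indeed, Azuma's inequality bounds $\IP(|\Av_t[z]|>\epsilon)$ by $2\exp(-\epsilon^2n_t^2/(2C^2))$, which is summable.
\end{itemize}
Since $f_t=f_t'+\zeta_t$, the matrix in \eqref{eq:D0} satisfies
\[
D_t^\circ=\zeta_t\zeta_t^\top+\big(f_t'\zeta_t^\top+\zeta_tf_t'^\top\big)-\big(f_tf_t^\top-f_{t-1}f_{t-1}^\top\big).
\]
By (b) and (c), applied entrywise, $\Av_t[D^\circ]-\Av_t[\zeta\zeta^\top]\to0$. In particular $\Av_t[D^\circ]$ is bounded.

Put $z_t=\|q_{t-1}\|^2/n_t$. By \eqref{eq:D0}, $z_t\le\tr D_t^\circ+2\tau\sigma$, so $\Av_t[z]$ is bounded. Comparing \eqref{eq:D} with \eqref{eq:D0}, and using $e_t=O(1)$ and $\|q_{t-1}\|\le n_t\sigma$, we find
\[
\|D_t-D_t^\circ\|=O\big((1+\|q_{t-1}\|)/n_t\big)=O\big(n_t^{-1/2}\big)(1+z_t).
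\]
Hence $\Av_t[D]-\Av_t[\zeta\zeta^\top]\to0$, which proves boundedness.

Next, $\zeta_t=\zeta(x_{t-1};X_{t-1},X_t)$, where
\[
\zeta(x;s,s')=\bar g(x)-g(x,s')+h(x,s')-h(x,s)
\]
is bounded and Lipschitz in $x$. If $x_t\to x^\star$, then by (a) we may replace $\zeta_t$ by $\zeta_t^\star=\zeta(x^\star;X_{t-1},X_t)$. The partial sums of the martingale differences $\zeta_t^\star$ and those of $-g(x^\star,X_t)$ differ by $O(1)$. Therefore $\E_\pi\zeta_t^\star\zeta_t^{\star\top}=\Sigma$.

By (c) we may further replace $\zeta_t^\star\zeta_t^{\star\top}$ by its conditional mean. This is a bounded function of $X_{t-1}$ with $\pi$-mean $\Sigma$. Now \eqref{eq:decomp}, (b) and (c) give $\Av_t[\zeta\zeta^\top]\to\Sigma$.
\end{proof}

\subsection{Coverage and rates}
\begin{proof}[Proof of Theorem~\ref{thm:markov}]
(i) On $\bigcap_{s<t}\{Z_s\le R_s\}$, we have $\|\xi_s+g_s\|\le\Lambda_{s-1}+TL\|x_s-x_{s-1}\|$ for all $s\le t$. Hence $\|q_t-\wt q_t\|\le\wt e_t$. Since $\|q_t\|\le n_t\sigma$, projecting gives $\|q_t-\wh q_t\|\le e_t$. Theorem~\ref{thm:main} now applies, by Propositions~\ref{prop:td} and \ref{prop:adam}.

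(ii) Fix a path as in the statement; implied constants may depend on it. Write $\gamma_t=t^{-\beta}$. We use an elementary fact about recursions $z_t=r_tz_{t-1}+d_t$ with $r_t>0$ and $1-r_t\asymp\gamma_t$. For any scale $s_t=\gamma_t^k\log^jt$ with $k,j\ge0$,
\begin{equation}\label{eq:chung}
\liminf\frac{d_t}{(1-r_t)s_t}\le\liminf\frac{z_t}{s_t}\le\limsup\frac{z_t}{s_t}\le\limsup\frac{d_t}{(1-r_t)s_t}.
\end{equation}
It follows by dividing the recursion by $s_t$, because $s_{t-1}/s_t=1+o(\gamma_t)$ and $\sum_t\gamma_t=\infty$.

Since $(x_t)$ is bounded, so are $g_t$ and $\wt g_t$. In both modules, therefore,
\[
1-a_t\asymp1-\rho_t\asymp\gamma_t,\qquad b_t\asymp\gamma_t^2,\qquad c_t=O(\gamma_t^2),\qquad\omega_t+\|x_t-x_{t-1}\|=O(\gamma_t).
\]
By \eqref{eq:chung}, $P_t\asymp\gamma_t$. Hence $P_t-P_{t-1}=O(\gamma_t^2)$ and $\chi_t=O(\gamma_t^{1/2})$. Furthermore, both
\[
B_{t-1}(K_t-\wh K_t)=\Gamma_t/a_t-\Gamma_{t-1}\quad\text{and}\quad B_{t-1}(\wh K_t-\wh K_{t-1})=\Gamma_{t-1}-\rho_{t-1}\Gamma_{t-2}
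\]
are $O(\gamma_t^2)$, and $M_t^*\le\sum_{s\le t}\|\wh K_s-\wh K_{s-1}\|$. Applying \eqref{eq:chung} with $r_t=\rho_t$ gives
\[
B_t\Delta_t=O(\gamma_t),\qquad B_tM_t^*=O(\gamma_t),\qquad B_t\Theta_t=O(\gamma_t^{1/2}).
\]
The truncation of $\wh q_t$ and $e_t$ gives $D_t=O(n_t)$, so $\wh\Sigma_t=O(n_t)$ and $N_t=O(n_t^5)$. As $B_t^2=A_t$, we obtain
\begin{gather}
\sqrt{R_t}=\tfrac\kappa2\sqrt{A_t}\;\W(V_t,G_tM_t^*)+O(\gamma_t^{1/2}),\label{eq:Rexp}\\
A_tV_t=z_t+O(\gamma_t^{3/2}n_t^5),\qquad\text{where }z_0=0,\quad z_t=a_tz_{t-1}+a_t\|\Gamma_{t-1}\wh\Sigma_t\Gamma_{t-1}\|.\label{eq:Vexp}
\end{gather}

Let $\bar V_t$ be any sequence with $\gamma_t\lesssim A_t\bar V_t\lesssim\gamma_tn_t$. Since $\log(1/A_t)\asymp t^{1-\beta}$, we have $\ell(\bar V_t)\sim(1-\beta)\log t$. Also $(G_tM_t^*)^2\ell(\bar V_t)^3/\bar V_t=O(\gamma_tn_t^5)\to0$. So \eqref{eq:Wlil} gives
\begin{equation}\label{eq:Wexp}
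\W(\bar V_t,G_tM_t^*)^2\sim2(1-\beta)\,\bar V_t\log t .
\end{equation}

We now bootstrap once. From $\wh\Sigma_t=O(n_t)$, \eqref{eq:chung} and \eqref{eq:Vexp} give $A_tV_t=O(\gamma_tn_t)$. As $\W$ is nondecreasing in $V$, \eqref{eq:Rexp} and \eqref{eq:Wexp} give $R_t=O(\gamma_tn_t^2)$. Thus $\Lambda_t$ decays polynomially. The window $n_t$ is logarithmic, so $e_t\to0$. By Lemma~\ref{lem:cov}, $\wh\Sigma_t=O(1)$. Repeating the argument gives $A_tV_t=O(\gamma_t)$ and $R_t=O(\gamma_t\log t)$.

(iii) We have $x_t\to x^\star$. In \S\ref{se:td} this follows from $R_t\to0$. In \S\ref{se:adam} it follows from $F(x_t)\to F^\star$, boundedness and the uniqueness of $x^\star$. Lemma~\ref{lem:cov} then gives $\wh\Sigma_t\to\Sigma$. Since $1-a_t\sim2\mu\lambda_{\min}(H)\gamma_t$, \eqref{eq:chung} and \eqref{eq:Vexp} give
\[
A_tV_t\sim\frac{\|H\Sigma H\|}{2\mu\lambda_{\min}(H)}\,\gamma_t .
\]
The constant is positive because $H\succ0$. Substituting into \eqref{eq:Wexp} and \eqref{eq:Rexp} completes the proof.
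\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ada}]
On a bounded path $g_t$ is bounded, so
\[
\sum_{s\le t}\|H_sg_s\|^2\le\eta_\circ^2\sum_i\log\Big(1+\sum_{s\le t}g_{s,i}^2\Big)=O(\log t).
\]
The matrices $H_t$, $t\ge1$, are diagonal and nonincreasing. Hence $\|x_t-x_{t-1}\|\le(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\|H_sg_s\|$, and $\sum_{s\le t}\|x_s-x_{s-1}\|=O(\sqrt{t\log t})$ by Cauchy--Schwarz.

Apply \eqref{eq:decomp} and the martingale strong law to $\phi=\min\{g_i^2,k\}$ for every integer $k$. On a bounded path the truncation is inactive for large $k$, because $\|g(x,s)\|\le\|\bar g(x)\|+\sigma_0$. Therefore
\begin{equation}\label{eq:lln}
\frac1t\sum_{s\le t}g_{s,i}^2-\frac1t\sum_{s\le t}\E_\pi g_i(x_{s-1},\cdot)^2\to0 .
\end{equation}
It follows that the eigenvalues of $H_t$ are $\asymp t^{-1/2}$ and that $\|H_t-H_{t-1}\|=O(t^{-3/2})$. Theorem~\ref{thm:markov}(ii) gives $R_t\to0$, and so $x_t\to x^\star$. Then \eqref{eq:lln} gives $t^{1/2}H_t\to H$.
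\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The iterates are bounded in both cases; in (i), $x_t$ is a convex combination of $x_{t-1}$ and $y(X_t)$. So the formula for $R_t$ is Theorem~\ref{thm:markov}(iii) with $\kappa^2=4$ and $H=\eta_\circ I$.

(i) Let $z$ be a unit top eigenvector of $\Sigma$. Put $\Pi_t=\prod_{s\le t}(1-\mu\eta_s)$ and $k_t=\eta_t/\Pi_t$. The sequence $k_t$ is eventually increasing and tends to infinity. Here $\delta_t=0$ and $x_t-x^\star=(1-\mu\eta_t)(x_{t-1}-x^\star)+\eta_t\xi_t$. Summation by parts gives
\[
\ip z{x_t-x^\star}/\Pi_t=\sum_{s\le t}k_s\ip z{\zeta_s}+O(k_t).
\]
By \eqref{eq:chung}, $\sum_{s\le t}k_s^2\sim\eta_t/(2\mu\Pi_t^2)$, so the normalized weights $k_s^2/\sum_{r\le t}k_r^2$ are $O(t^{-\beta})$. By \eqref{eq:decomp}, Azuma's inequality and Borel--Cantelli, the predictable variance of the martingale above satisfies
\[
\mathsf v_t\sim\lambda_{\max}(\Sigma)\,\eta_t/(2\mu\Pi_t^2)\quad\text{almost surely.}
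\]
In particular $\ell(\mathsf v_t)\sim(1-\beta)\log t$ and $k_t^2\ell(\mathsf v_t)/\mathsf v_t\to0$.

Stout's theorem \cite{Stout} states that a martingale $Y_t$ with predictable variance $\mathsf v_t\to\infty$, whose increments are bounded by a predictable sequence of order $o(\sqrt{\mathsf v_t/\ell(\mathsf v_t)})$, satisfies $\limsup Y_t/\sqrt{2\mathsf v_t\ell(\mathsf v_t)}=1$ almost surely. Since $2\Pi_t^2\mathsf v_t\ell(\mathsf v_t)\sim R_t$, we get $\limsup Z_t/R_t\ge1$. The reverse inequality holds on $\mathcal E$.

(ii) The plug-in recursion for this algorithm has $\theta=1/2$, $\Gamma_t=2\eta_tI$, $a_t=1-2\mu\eta_t$ and $b_t=\eta_t^2\|g_t\|^2$. Hence $P_t=O(\eta_t)$ and
\[
A_tS_t=\sum_{s\le t}\frac{4\eta_s^2A_t}{a_sA_s}\,\|g_s\|^2 .
\]
The deterministic weights are $O(\eta_t^2)$, and their sum is $\sim2\eta_t/\mu$ by \eqref{eq:chung}. By Azuma's inequality and Borel--Cantelli, we may replace $\|g_s\|^2$ by its conditional mean, which tends to $\tr\Sigma$ on $\mathcal E$. Thus $A_tS_t\sim2\eta_t\tr\Sigma/\mu$.

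The path conditions of Theorem~\ref{thm:sharp}(i) therefore hold. Its lower bound on $\wt R_t$ uses only these conditions and \eqref{eq:plug}. With $p=2$ it gives
\[
\wt R_t\ge(2-o(1))(1-\beta)\,\tr\Sigma\;\eta_t\log t/\mu .\qedhere
\]
\end{proof}

\end{document}
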